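\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Complexity of Generalized P-matrix Problems with a Small Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the discount factor of a Markov decision problem to all generalized P-matrices. Their complementarity problems and canonical forms have strongly polynomial algorithms at fixed discount factor if and only if the unrestricted P-matrix LCP has a polynomial algorithm. For matrices with $m$ rows the equivalence persists at discount factor $m^{-1+\epsilon}$, for every fixed $\epsilon\in(0,1)$. At discount factor $O(\log m/m)$ we give a strongly polynomial algorithm unconditionally.
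\end{abstract}

\section{Introduction}

Let $A$ be a real $m\times n$ matrix whose columns $A_{jk}$ are grouped into nonempty blocks $j=1,\ldots,m$. A {\it representative} submatrix takes one column from each block, and $A$ has the {\it P-property} if the determinants of these submatrices are all positive or all negative. Given $c\in\mathbb{R}^n$, the generalized linear complementarity problem $LCP(A,c)$ asks for $v\in\mathbb{R}^m$ with
$$\min_k\,(c_{jk}-v^TA_{jk})=0\qquad (j=1,\ldots,m).$$
When each block has two columns, this is the P-matrix LCP, for which no polynomial algorithm is known.

If $A_{jk}=e_j-\gamma p_{jk}$ for probability vectors $p_{jk}$ and $\gamma<1$, we have a Markov decision problem. Negating some blocks gives a turn-based stochastic game. Ye \cite{Ye} and Hansen, Miltersen and Zwick \cite{HMZ} solved these two problems in strongly polynomial time for fixed $\gamma$. Morris \cite{Mor} looked for consequences for other matrices with the P-property. He computed a canonical form in strongly polynomial time for the matrices that row operations turn into Markov decision problems with a fixed discount factor.

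Since then, linear programming has been shown to be strongly polynomial (see \cite{LTF} and the work of OpenAI described there), and stochastic mean-payoff games have been solved in quasipolynomial time \cite{OAI}. These results do not cover general P-matrices. For those, interior point methods are polynomial in the input size and the handicap, even when the handicap is minimized over rescalings \cite{EV}, but the handicap can be exponentially large.

We ask how much of the theorems of \cite{Ye}, \cite{HMZ} and \cite{Mor} is due to discounting, and how much to the nonnegativity of the $p_{jk}$. Section 2 defines a discount factor $\gamma(A)$ for every $A$, by allowing policies with negative probabilities and measuring how large they must be to produce a singular matrix. It is less than 1 exactly when $A$ has the P-property. For Markov decision problems and games, hidden by row operations or not, it is at most the usual discount factor. For two columns per block it is essentially Rump's sign-real spectral radius \cite{Ru}.

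Section 3 shows that every rational P-matrix problem can be rewritten, exactly and in polynomial time, as one with $\gamma(A)\le m^{-1+\epsilon}$, where $m$ is the new number of rows and $\epsilon>0$ is fixed. It follows that the sign-real spectral radius cannot be approximated within a factor $m^{1-\epsilon}$ unless $\mathrm{P}=\mathrm{NP}$. Rump's work gives a factor $6m$, so the exponent is optimal.

Section 4 shows that, for $\gamma(A)\le\gamma\le 1/2$, one easily computed scaling makes the condition numbers of all representative submatrices $e^{O(\gamma m)}$. The order of this exponent is best possible. Section 5 turns the bound into an algorithm using $e^{O(\gamma m)}n^{O(1)}$ arithmetic operations.

Section 6 proves the equivalence stated in the abstract. Thus the problem is strongly polynomial at $\gamma=O(\log m/m)$ and has its full difficulty at $\gamma=m^{\epsilon}/m$. We do not decide whether the P-matrix LCP is polynomially solvable.

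\section{The discount factor}

We use the following result of Cottle and Dantzig \cite{CD} and Szanc \cite{Sz}, in the form given in \cite{Mor}.

\begin{proposition}
If $A$ has the P-property, then $LCP(A,c)$ has exactly one solution for each $c$.
\end{proposition}

A {\it signed policy} is a vector $w\in\mathbb{R}^n$ with $\sum_k w_{jk}=1$ for each $j$. It is a {\it policy} if $w\ge0$. Write $w_j$ for its $j$th block, and put $N(w)=\max_j\sum_k|w_{jk}|$. Then $N(w)\ge1$, with equality exactly for policies. Let $A[w]$ be the square matrix with $j$th column $\sum_k w_{jk}A_{jk}$. The {\it discount factor} of $A$ is
$$\gamma(A)=\frac{1}{\min\{N(w): A[w]\text{ is singular}\}},$$
with $\gamma(A)=0$ if no $A[w]$ is singular.

\begin{proposition}\label{basic}
\begin{enumerate}
\item $A$ has the P-property if and only if $\gamma(A)<1$.
\item Row operations, and multiplication of a block by a nonzero scalar, leave $\gamma(A)$ unchanged. Deleting columns, while keeping the blocks nonempty, does not increase it.
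\item If $A_{jk}=e_j-\gamma p_{jk}$ with $\|p_{jk}\|_1\le1$ for all $j,k$, then $\gamma(A)\le\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a policy $w$, $\det A[w]$ is a convex combination of the determinants of the representative submatrices. The policies form a connected set that yields every representative submatrix. These two facts give (1). Part (2) is immediate from the definition. In (3), $A[w]=I-\gamma P$, where the columns of $P$ have $\ell_1$ norm at most $N(w)$. This matrix is nonsingular when $\gamma N(w)<1$.
\end{proof}

In particular, if the linear program $LP(A)$ of \cite{Mor} has optimal value $d>0$, then $\gamma(A)\le1-d$.

For a block with two columns we write $w_j=(\frac{1+\theta_j}2,\frac{1-\theta_j}2)$, so that $\|w_j\|_1=\max(1,|\theta_j|)$. If block $j$ consists of $e_j+B_j$ and $e_j-B_j$, then $A[w]=I+B\Theta$ with $\Theta=\mathrm{diag}(\theta)$. The determinant is affine in each $\theta_j$, so $\gamma(A)=\min(1,\rho^S(B))$. Here $\rho^S(B)$ is the {\it sign-real spectral radius}: the largest absolute value of a real eigenvalue of $BS$, over diagonal matrices $S$ with diagonal entries $\pm1$. Its connection with P-matrices is due to Rump \cite{Ru,Ru2}, as is the next result \cite{Ru}.

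\begin{proposition}\label{rump}
For a real square matrix $B$ and distinct indices $i_1,\ldots,i_\ell$,
$$|B_{i_1i_2}B_{i_2i_3}\cdots B_{i_\ell i_1}|^{1/\ell}\le(3+2\sqrt2)\,\rho^S(B).$$
\end{proposition}

We call the left side a {\it cycle mean} of $B$.

The canonical form of \cite{Mor}, called the {\it complementary Z-form}, is a matrix $\overline XA$ whose $i$th row is positive on block $i$ and has maximum zero on every other block. It exists when $A$ has the P-property, and it is unique up to positive scaling of rows. The next lemma records that its relation to the LCP respects the discount factor. The first half is a variant of the construction in \cite{Mor}.

\begin{lemma}\label{zform}
Let $A$ have the P-property. The matrix $\overline X$ can be found by solving $m$ problems whose matrices arise from $A$ by deleting columns. Conversely, $LCP(A,c)$ can be solved by finding the complementary Z-form of
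$$\widetilde A=\begin{bmatrix}A&0\\-c^T&1\end{bmatrix},$$
where the last column is a new block, and $\gamma(\widetilde A)=\gamma(A)$.
\end{lemma}

\begin{proof}
Keep only the first column of block $i$, give it cost 1, and give the other blocks cost 0. The solution $v$ has $v^TA_{i1}=1$ and $\max_kv^TA_{jk}=0$ for $j\ne i$. If some $v^TA_{ik}$ were nonpositive, there would be a policy $w$ with $v^TA[w]=0$. Hence $v^T$ serves as row $i$ of $\overline X$.

For the converse, the last row of the matrix $\overline X$ for $\widetilde A$ is $(v^T,t)$ with $t>0$, and $v/t$ solves $LCP(A,c)$. The matrices $A$ and $\widetilde A$ have the same determinant under each signed policy.
\end{proof}

\section{Subdivision}

It is convenient to describe a problem by its {\it slacks} $s_{jk}(v)=c_{jk}-v^TA_{jk}$. The matrix $A[w]$ is singular exactly when, with $c=0$, the equations $\sum_kw_{jk}s_{jk}(v)=0$ have a nonzero solution.

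Suppose that every block has two columns. Choose $\lambda>1$ and a positive integer $r$, and put $K=\lambda^r$. Define affine functions $x_{j0}$ and $x_{jr}$ of $v$ by
$$s_{j1}=Kx_{j0}-x_{jr},\qquad s_{j2}=x_{j0}-Kx_{jr}.$$
Introduce variables $x_{j1},\ldots,x_{j,r-1}$, and replace block $j$ by $r$ blocks with the slacks
\begin{equation}\label{chain}
\lambda x_{j,t-1}-x_{jt},\qquad x_{j,t-1}-\lambda x_{jt}\qquad(t=1,\ldots,r).
\end{equation}
We call the resulting problem $LCP(A',c')$ a {\it subdivision}. It has $mr$ variables and $mr$ blocks, and $A'$ does not depend on $c$. The construction recalls the use of a chain of fair coins to produce a small stopping probability \cite{Con}. Here the chain replaces a choice.

\begin{lemma}\label{subdiv}
\begin{enumerate}
\item The solutions of $LCP(A,c)$ are the $v$-parts of the solutions of $LCP(A',c')$.
\item If $\gamma(A)\le\frac{K-1}{K+1}$, then $\gamma(A')\le\frac{\lambda-1}{\lambda+1}$.
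\item If $A$ does not have the P-property, then neither does $A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_\lambda(x)=\min(\lambda x,x/\lambda)$. The minimum of the slacks (\ref{chain}) is zero if and only if $x_{jt}=\phi_\lambda(x_{j,t-1})$. In the same way, the original block requires $x_{jr}=\phi_K(x_{j0})$. Since $\phi_\lambda$ preserves signs, its $r$th iterate is $\phi_K$. This proves (1).

Now take $c=0$, and put $g=\frac{\lambda-1}{\lambda+1}$ and $g_0=\frac{K-1}{K+1}$. The combination of the slacks (\ref{chain}) with parameter $\theta_{jt}$ vanishes if and only if
\begin{equation}\label{small}
(1+g\theta_{jt})\,x_{j,t-1}=(1-g\theta_{jt})\,x_{jt}.
\end{equation}
The combination of $s_{j1}$ and $s_{j2}$ with parameter $\theta_j$ vanishes if and only if
\begin{equation}\label{large}
(1+g_0\theta_j)\,x_{j0}=(1-g_0\theta_j)\,x_{jr}.
\end{equation}
Suppose that the equations (\ref{small}) have a nonzero solution, with all $|\theta_{jt}|<1/g$. Each $x_{jt}$ is then a positive multiple of $x_{j,t-1}$. It follows that $v\ne0$ and that $x_{jr}=d_jx_{j0}$ for some $d_j>0$. Every positive number has the form $(1+g_0\theta_j)/(1-g_0\theta_j)$ with $|\theta_j|<1/g_0$. So $v$ satisfies (\ref{large}) for a signed policy with $N(w)<1/g_0$, and $\gamma(A)>g_0$. This proves (2).

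If $A$ lacks the P-property, some $v\neq0$ satisfies (\ref{large}) with all $|\theta_j|\le1$. Then $x_{jr}=d_jx_{j0}$ with $1/K\le d_j\le K$. The values $x_{jt}=d_j^{t/r}x_{j0}$ satisfy (\ref{small}) for suitable $|\theta_{jt}|\le1$, which proves (3).
\end{proof}

\begin{example}
Let block $j$ consist of the $j$th columns of $I$ and of
$$M=\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix}.$$
If $t_j$ is the weight on $M_j$, then $\det A[w]=1+8t_1t_2t_3$. This is positive when all $t_j$ lie in $[-1/10,11/10]$, so $\gamma(A)\le5/6<15/17$. Taking $\lambda=2$ and $r=4$ gives an equivalent problem with 12 blocks and discount factor at most $1/3$.
\end{example}

\begin{theorem}\label{reduce}
Fix $0<\epsilon<1$. From rational $A$ and $c$ one can construct, in polynomial time, a problem $LCP(A',c')$ with $m'$ blocks of two columns each, whose solutions project onto those of $LCP(A,c)$. If $A$ has the P-property, then $\gamma(A')\le(m'+1)^{-1+\epsilon}$. Otherwise $\gamma(A')=1$.
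\end{theorem}

\begin{proof}
We first pass to two columns per block; such a reduction is known from \cite{BFG}. In a block with one column, repeat the column. If a block has slacks $s_1,\ldots,s_p$ with $p\ge3$, add a variable $u$ and use the two blocks $(s_1-u,s_2-u)$ and $(u,s_3,\ldots,s_p)$. The first forces $u=\min(s_1,s_2)$, so solutions are preserved. Under a policy, the first makes $u$ a convex combination of $s_1$ and $s_2$. Eliminating $u$ leaves exactly the convex combinations of $s_1,\ldots,s_p$. By Proposition \ref{basic}, the new matrix has the P-property if and only if the old one does.

We may now assume that $A$ has $m$ blocks of two columns, with integer entries of absolute value at most $U\ge1$. Put $\Delta=m!\,U^m$. Suppose that $A$ has the P-property, say with positive determinants, which then lie in $[1,\Delta]$. For a signed policy $w$, $\det A[w]$ is a linear combination of these determinants. The coefficients sum to 1, and their absolute values sum to at most $N(w)^m$. Therefore
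$$\det A[w]\ge1-\tfrac12\Delta\,(N(w)^m-1).$$
If $N(w)\le1+1/(m\Delta)$, then $N(w)^m-1\le e^{1/\Delta}-1<2/\Delta$, and the determinant is positive. Hence $\gamma(A)\le\frac{K-1}{K+1}$ whenever $K\ge2m\Delta+1$.

Subdivide with
$$L=\lceil\log_2(2m\Delta+1)\rceil,\qquad h=(2mL)^{\lceil1/\epsilon\rceil},\qquad\lambda=\frac{h+1}{h-1},\qquad r=hL.$$
We have $\lambda^h\ge2$, so $K\ge2^L$. By Lemma \ref{subdiv}, $\gamma(A')\le1/h$ if $A$ has the P-property, and $\gamma(A')=1$ if it does not. Since $m'=mLh$, we have $m'+1\le h^{1+\epsilon}$, and so $1/h\le(m'+1)^{-1+\epsilon}$. The number $r$ and the bit length of $K$ are polynomial in the input size.
\end{proof}

The best discount factor obtainable by row operations in \cite{Mor} is given by a linear program. Nothing similar should be expected for $\gamma(A)$.

\begin{corollary}\label{gap}
Fix $0<\epsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm distinguishes rational $m\times m$ matrices with $\rho^S(B)\le m^{-1+\epsilon}$ from those with $\rho^S(B)\ge1$.
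\end{corollary}

\begin{proof}
Deciding whether $(I,M)$ has the P-property is co-NP-complete \cite{Cox}. Apply Theorem \ref{reduce}, and let $C_1$ and $C_2$ consist of the first and second columns of the blocks of $A'$. If $C_1+C_2$ is singular, the P-property fails. Otherwise put $B=(C_1+C_2)^{-1}(C_1-C_2)$. Then $\gamma(A')=\min(1,\rho^S(B))$.
\end{proof}

If $\zeta$ is the largest cycle mean of $B$, then $\zeta/6\le\rho^S(B)\le m\zeta$. The first inequality is Proposition \ref{rump}, and the second holds for the spectral radius of $|B|$. Thus the exponent in Corollary \ref{gap} is optimal. In control theory, $\rho^S$ is the real structured singular value for nonrepeated parameters. Hardness of exact computation goes back to \cite{PR}. Fu \cite{Fu} proved inapproximability for the more general quantity in which parameters may be repeated.

One might instead define the discount factor with complex weights. Proposition \ref{basic}(3) would still hold. The next proposition shows that the matrices of Theorem \ref{reduce}, for which $\gamma(A')\le1/h\le1/2$, also have polynomially bounded $1/(1-\gamma)$ in that sense. So an algorithm polynomial in the input size and $1/(1-\gamma)$, under either definition, would solve every P-matrix LCP in polynomial time.

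\begin{proposition}
If each block has two columns and $\gamma(A)\le1/2$, then $A[w]$ is nonsingular for all complex $w$ with block sums 1 and $N(w)\le1+1/(20m^2)$.
\end{proposition}

\begin{proof}
Write $f(\theta)=\det A[w]$, and assume $f(0)>0$. Then $f\ge0$ on $[-2,2]^m$, and
$$f(\theta)=2^{-m}\sum_{\sigma\in\{-1,1\}^m}f(2\sigma)\prod_j(1+\sigma_j\theta_j/2).$$
The bound on $N(w)$ puts $\theta_j$ in an ellipse with foci $\pm1$, on which $|\mathrm{Re}\,\theta_j|\le21/20$ and $|\mathrm{Im}\,\theta_j|<1/(3m)$. Each factor $1+\sigma_j\theta_j/2$ therefore has argument less than $1/(2m)$ in absolute value. Every product has positive real part, and the $f(2\sigma)$ are not all zero.
\end{proof}

\section{Scaling}

In this section and the next we are given a rational number $\gamma\in(0,1)$ with $\gamma(A)\le\gamma$. We put $\beta=12\gamma/(1-\gamma)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

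\begin{lemma}\label{cycles}
For policies $u,u',u''$, every cycle mean of $G=A[u]^{-1}(A[u']-A[u''])$ is at most $\beta$.
\end{lemma}

\begin{proof}
We have $I-G\Theta=A[u]^{-1}A[z]$, where $z_j=u_j-\theta_j(u'_j-u''_j)$. Since $N(z)\le1+2\|\Theta\|$, this matrix is nonsingular when $\|\Theta\|<(1-\gamma)/(2\gamma)$. Hence $\rho^S(G)\le2\gamma/(1-\gamma)$, and Proposition \ref{rump} applies.
\end{proof}

Call $A$ {\it balanced} if $A_{j1}=e_j$ and $\|A_{jk}-e_j\|_\infty\le\beta$ for all $j,k$.

\begin{lemma}\label{balance}
In strongly polynomial time, $A$ can be made balanced by row operations and positive scaling of blocks.
\end{lemma}

\begin{proof}
Let $C$ consist of the first columns of the blocks, and put $W_{ij}=\max_k|(e_j-C^{-1}A_{jk})_i|$. A cycle of $W$ uses each column index at most once. Its entries are thus absolute values of entries of $C^{-1}(C-C')$ for a single representative submatrix $C'$. By Lemma \ref{cycles}, its mean is at most $\beta$.

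Let $d_i$ be the largest product of the numbers $W_{ab}/\beta$ along a walk starting at $i$, where the empty walk has product 1. These numbers are finite, and the multiplicative Bellman--Ford recursion finds them. They satisfy $W_{ij}d_j\le\beta d_i$. The columns $d_j\,\mathrm{diag}(d)^{-1}C^{-1}A_{jk}$ form a balanced matrix.
\end{proof}

This scaling is computed at one representative submatrix, but it controls all of them.

\begin{theorem}\label{cond}
If $A$ is balanced, then every policy $w$ satisfies
$$\|A[w]^{-1}\|\le\min\left\{e^{10\beta m},\ \left(\frac{2m(1+\beta)}{1-\gamma}\right)^m\right\}.$$
\end{theorem}

\begin{proof}
Write $A[w]=I-P$, and let $G(t)=(I-tP)^{-1}P$ for $0\le t\le1$. Then
$$G'=G^2,\qquad |G_{ij}(0)|\le\beta,\qquad A[w]^{-1}=I+G(1).$$
The matrix $I-tP$ belongs to a policy, so the cycle means of $G(t)$ are at most $\beta$ by Lemma \ref{cycles}.

Give each arc $(i,j)$, including loops, the weight $|G_{ij}(t)|/(4\beta)$. The weight of a walk is the product of the weights of its arcs. A closed walk with $\ell$ arcs has weight at most $4^{-\ell}$. Let $H(t)$ be the largest weight of a walk, the empty walk included. It is attained by a simple path, so $H$ is continuous, and $H(0)=1$.

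Fix a simple path $i_0,\ldots,i_\ell$, and put $f(t)=\prod_{a=1}^\ell G_{i_{a-1}i_a}(t)/(4\beta)$. Let $y_{ak}$ be the weight, at time $t$, of the walk obtained by inserting $k$ between $i_{a-1}$ and $i_a$. From $G'=G^2$ we get
$$|f'|\le4\beta\sum_{k=1}^m\sum_{a=1}^\ell y_{ak}.$$
We claim that each inner sum is at most $3H/2$, however long the path is.

Fix $k$ and let $a<b$. The arcs of the two walks with weights $y_{ak}$ and $y_{bk}$, counted with multiplicity, can be regrouped into the three walks
$$(i_0,\ldots,i_\ell),\qquad(i_0,\ldots,i_{a-1},k,i_b,\ldots,i_\ell),\qquad(k,i_a,\ldots,i_{b-1},k).$$
The last is closed and has $b-a+1$ arcs. Consequently
$$y_{ak}\,y_{bk}\le H^2\,4^{-(b-a+1)}.$$
For $p\ge2$, among the $p$ largest of the numbers $y_{1k},\ldots,y_{\ell k}$ there are two whose positions differ by at least $p-1$. So the $p$th largest is at most $2^{-p}H$. The largest is at most $H$, and summation proves the claim.

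We now have $|f'|\le6\beta mH$. Integrating and maximizing over paths gives $H(t)\le1+6\beta m\int_0^tH$. By Gronwall's inequality, $H(1)\le e^{6\beta m}$. A single arc is a walk, and therefore
$$\|A[w]^{-1}\|\le1+4\beta m\,e^{6\beta m}\le e^{10\beta m}.$$

For the second bound, change the columns of $I$ into those of $A[w]$ one at a time. While column $j$ is $(1-\theta)e_j+\theta A[w]_j$, the determinant is an affine function of $\theta$. It has no zero for $0\le\theta<(1+\gamma)/(2\gamma)$, because the corresponding signed policies have $N<1/\gamma$. Its value at $\theta=1$ is thus at least $(1-\gamma)/(1+\gamma)$ times its value at $\theta=0$. Hence $\det A[w]\ge((1-\gamma)/2)^m$. The entries of $A[w]$ are at most $1+\beta$ in absolute value, and Cramer's rule gives the bound.
\end{proof}

For balanced $A$ we also have $\|A[w]\|\le1+\beta m$. So for $\gamma\le1/2$, any two representative submatrices satisfy $\|C^{-1}\|\,\|C'\|\le e^{O(\gamma m)}$. The next example shows that no scaling improves the order of the exponent.

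\begin{example}
Let $m=2\ell$ and $\lambda=(1+\gamma)/(1-\gamma)$. Take variables $x_0,\ldots,x_{m-1}$, with the convention $x_{t+m}=-x_t$. For $t=1,\ldots,m$, let block $t$ have slacks $\lambda x_{t-1}-x_t$ and $x_{t-1}-\lambda x_t$. For $|\theta_t|<1/\gamma$, equations (\ref{small}) make $x_m=-x_0$ a positive multiple of $x_0$, which forces $x=0$. So $\gamma(A)\le\gamma$.

Let $C$ use the first column in blocks $1,\ldots,\ell$ and the second column in the others, and let $C'$ make the opposite choices. Up to sign, row $m$ of $C^{-1}$ is given by $x_t=\frac12\lambda^{\min(t,m-t)-1}$. Thus
$$|(C^{-1}C')_{m\ell}|=\tfrac12(\lambda^2-1)\lambda^{\ell-2}\ge\tfrac12\gamma e^{\gamma m}.$$
Shifting all indices by $\ell$ gives another pair for which entry $(\ell,m)$ is equally large. Row operations do not change these two entries, and scaling the blocks multiplies them by reciprocal factors. One of them always remains at least $\frac12\gamma e^{\gamma m}$.
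\end{example}

\section{Removing one column at a time}

We follow the plan of Tardos \cite{Ta} and Ye \cite{Ye}, in which an approximate solution identifies a column that the exact solution does not use. The algorithm works in phases. Each phase starts from the original data of the remaining columns, so numbers do not grow from one phase to the next.

A phase first balances $A$ and translates $v$ so that $c_{j1}=0$ for all $j$. If now $c=0$, the solution is $v=0$ and we stop. Otherwise we scale $c$ and $v$ so that $\|c\|_\infty=1$. Let $v^*$ be the solution, and put
$$\alpha=n(1+\beta),\qquad\delta=\frac1{6\alpha^2}.$$
The number $\alpha$ bounds both $\|A\|$ and the $\ell_1$ norms of the columns.

\begin{lemma}\label{delete}
If $\|v-v^*\|\le\delta$, then a column with the largest slack at $v$ has positive slack at $v^*$.
\end{lemma}

\begin{proof}
Let $s^*\ge0$ be the vector of slacks at $v^*$. We have $v^*_j=-s^*_{j1}$ and $c=s^*+A^Tv^*$. Hence $1\le(1+\alpha)\|s^*\|_\infty$, and some slack at $v^*$ is at least $1/(2\alpha)$. Corresponding slacks at $v$ and $v^*$ differ by at most $1/(6\alpha)$. The chosen column therefore has slack at least $1/(6\alpha)$ at $v^*$.
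\end{proof}

Deleting that column preserves the solution, leaves every block nonempty, and does not increase the discount factor. There are at most $n$ phases, and it remains to find $v$.

Let $R\ge1$ be a rational bound on $\|A[w]^{-1}\|$ for all policies $w$, and let $F_j(v)=\min_ks_{jk}(v)$. The difference $F_j(v)-F_j(v^*)$ lies between the least and the greatest of the numbers $-A_{jk}^T(v-v^*)$. Thus $F(v)=-A[w]^T(v-v^*)$ for some policy $w$, and
\begin{equation}\label{error}
\|v-v^*\|\le R\,\|F(v)\|.
\end{equation}

\begin{proposition}\label{newton}
A vector $v$ with $\|v-v^*\|\le\delta$ can be found in $(\alpha R)^{O(1)}$ arithmetic operations and comparisons, on numbers of size polynomial in the sizes of the input and of $R$.
\end{proposition}

\begin{proof}
Put $\mu=\delta/(2mR)$. We use the standard quadratic smoothing of a minimum (see \cite{Nes}),
$$E_j(v)=\min\Big\{w_j^Ts_j(v)+\tfrac\mu2\|w_j\|^2:\ w_j\ge0,\ \textstyle\sum_kw_{jk}=1\Big\}.$$
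Then $0\le E_j-F_j\le\mu/2$. The minimizer $w_j(v)$ is the projection of $-s_j(v)/\mu$ onto a simplex, which is found by sorting and rational operations. The Jacobian of $E$ is $J(v)=-A[w(v)]^T$. We have $\|J\|\le\alpha$ and $\|J^{-1}\|\le R$. Because projection does not increase distances, $J$ has Lipschitz constant $\Lambda=\alpha^2/\mu$.

Start at $v=0$, where $\|E\|\le m$, and let $\tau=1/(m\Lambda R^2)$. As long as $\|E(v)\|\le m$, the damped Newton step $v^+=v-\tau J(v)^{-1}E(v)$ gives
$$\|E(v^+)\|\le(1-\tau)\|E(v)\|+\tfrac12\Lambda\tau^2R^2\|E(v)\|^2\le(1-\tau/2)\|E(v)\|.$$
Round $v^+$ to a fixed dyadic grid, moving it by at most $\tau\mu/(4\alpha)$. This changes $E$ by at most $\tau\mu/4$. While $\|E\|>\mu$, each rounded step therefore multiplies $\|E\|$ by at most $1-\tau/4$.

After $O(\tau^{-1}\log(m/\mu))$ steps we have $\|E\|\le\mu$. Then $\|F\|\le2m\mu$, and (\ref{error}) gives the required accuracy. By (\ref{error}), all iterates have norm $O(mR)$. The rounding can thus be done by bisection, and the coordinates of the rounded iterates have $O(\log(2\alpha R))$ bits.
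\end{proof}

\begin{proposition}\label{round}
A vector $v$ with $\|v-v^*\|\le\delta$ can also be found by solving one $m\times n$ problem with the P-property whose entries have $O(\log(2\alpha R))$ bits.
\end{proposition}

\begin{proof}
Let $\eta$ be the largest power of $1/2$ not exceeding $\delta/(5m^2R^2)$. By bisection, round the entries of $A$ and $c$ to multiples of $\eta$, obtaining $\widehat A$ and $\widehat c$. For every policy, $\|\widehat A[w]-A[w]\|\le m\eta\le1/(2R)$. Hence $\widehat A[w]$ is nonsingular, with inverse of norm at most $2R$, and $\widehat A$ has the P-property.

Let $v$ solve the rounded problem. Inequality (\ref{error}) for that problem, applied at the origin, gives $\|v\|\le4R\sqrt m$. It follows that $|F_j(v)|\le\eta(1+\|v\|_1)\le5mR\eta$. Now (\ref{error}) for the unrounded problem gives $\|v-v^*\|\le5m^2R^2\eta\le\delta$.
\end{proof}

\section{Complexity}

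All data in this section are rational. Hypotheses on $A$ are promises, which an algorithm is not required to check.

\begin{theorem}\label{alg}
Given $A$, $c$ and a positive $\gamma$ with $\gamma(A)\le\gamma\le1/2$, one can solve $LCP(A,c)$ and find the complementary Z-form of $A$ in $e^{O(\gamma m)}n^{O(1)}$ arithmetic operations and comparisons, on numbers of polynomial size. The algorithm is strongly polynomial when $\gamma=O(\log m/m)$.
\end{theorem}

\begin{proof}
Here $\beta\le24\gamma\le12$. By Theorem \ref{cond} we may take $R=3^{\lceil10\beta m\rceil}$ in every phase. Apply Proposition \ref{newton} and Lemma \ref{delete}. For the Z-form, use Lemma \ref{zform}.
\end{proof}

\begin{theorem}\label{main}
Fix $0<\epsilon<1$. For matrices with the P-property, the following are equivalent.
\begin{enumerate}
\item $LCP(A,c)$ can be solved in polynomial time.
\item Given a positive $\gamma$ with $\gamma(A)\le\gamma<1$, $LCP(A,c)$ can be solved with a number of arithmetic operations and comparisons polynomial in $n$ and $\log\frac1{1-\gamma}$, on numbers of polynomial size.
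\item For every fixed $\gamma<1$, $LCP(A,c)$ can be solved in strongly polynomial time when $\gamma(A)\le\gamma$.
\item $LCP(A,c)$ can be solved in polynomial time when each block has at most two columns and $\gamma(A)\le m^{-1+\epsilon}$.
\end{enumerate}
They are also equivalent to each of the four statements obtained by asking for the complementary Z-form of $A$ in place of the solution of $LCP(A,c)$.
\end{theorem}

\begin{proof}
Assume (1). Take for $R$ the second bound of Theorem \ref{cond}, so that $\log(2\alpha R)=O(m\log\frac{2n}{1-\gamma})$. In each phase, apply the assumed algorithm to the problem of Proposition \ref{round}. The bit length of that problem is polynomial in $n$ and $\log\frac1{1-\gamma}$, and (2) follows. Statement (3) is a special case of (2). It implies (4), since $m^{-1+\epsilon}\le2^{-1+\epsilon}<1$ for $m\ge2$ and the case $m=1$ is trivial. By Theorem \ref{reduce}, (4) implies (1).

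Each statement implies its analogue for the Z-form, by the first half of Lemma \ref{zform}. As above, each of these analogues implies the analogue of (4). Finally, apply the second half of Lemma \ref{zform} to the problem produced by Theorem \ref{reduce}. The resulting matrix has $m'+1$ rows, at most two columns per block, and discount factor at most $(m'+1)^{-1+\epsilon}$. So the analogue of (4) implies (1).
\end{proof}

Theorems \ref{alg} and \ref{main} fit together because subdivision preserves the product of the number of blocks and the bound on the discount factor. In the proof of Theorem \ref{reduce} this product is $mL$ for every $h\ge2$. Taking $h=2^{\lceil(mL)^{1/a}\rceil}$, for a fixed $a>1$, shows what a small improvement of Theorem \ref{alg} would mean. A polynomial algorithm for $\gamma(A)\le(\log_2m)^a/m$ would solve every P-matrix LCP in time $2^{O((mL)^{1/a})}$ times a polynomial in the input size.

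We do not know whether a fixed discount factor, defined with complex weights, suffices for a polynomial algorithm.

\end{document}
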